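# Exact Contraction Rates for Deep Matérn Gaussian Processes at a Jump

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Luo (2026) showed that a deep Gaussian process with $\lceil4\alpha^2/3\rceil$ Matérn layers of regularity $\alpha$ learns the one-dimensional sign function at rate $n^{-\alpha/(2\alpha+3)}$, and asked whether this is optimal. We determine the exact rate for every $\alpha>0$ and every fixed depth $J$, when the design density is bounded above and below and their identity penalty is absent or weak. The rate is $n^{-\gamma/(2+2\gamma)}$, where $\gamma=\min\{\frac12\sum_{j=1}^J\alpha^{-j},\,2\sum_{j=1}^J\alpha^j\}$ for $\alpha<1$ and $\gamma=\frac{J-1}2+\frac1{2\alpha}$ for $\alpha\ge1$, with an explicit logarithmic factor at $\alpha=1$. The upper bound holds for fractional posteriors, and the lower bound also covers the ordinary posterior. In this setting the earlier rate is optimal only for one layer with $\alpha=\sqrt3/2$, and the best regularity at depth $J$ is $4^{-1/(J+1)}$. For $\alpha>1$ we also find the exact price of stronger penalties, up to the order at which layerwise shrinkage is guaranteed to begin. Finally, two layers of unequal regularity can attain an exponent arbitrarily close to $1/2$ while the hidden layer contracts to the identity, although replacing that layer by the identity makes the exponent arbitrarily close to $0$.

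*Keywords: deep Gaussian processes, discontinuity, lower bounds, posterior contraction, small ball probabilities*

## 1 Introduction

A deep Gaussian process (DGP) is a prior on compositions $f_J\circ\cdots\circ f_1$ of independent Gaussian processes (Damianou and Lawrence, 2013). One reason to compose stationary processes is to obtain functions that are flat in some places and change abruptly in others. The simplest test of this ability is the step function $f^*(x)=\operatorname{sign}(x)$ on $[-1,1]$.

Zhu and Luo (2026) study DGPs whose hidden layers are penalized for their distance from the identity. Their Corollary 5.3 gives the rate $n^{-\alpha/(2\alpha+3)}$ for the step function, using $\lceil4\alpha^2/3\rceil$ Matérn layers of regularity $\alpha$, and they leave the optimal rate open. Their bound suggests that a nearly parametric rate calls for many very smooth layers. Matching upper and lower bounds give a different picture.

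- **The exact rate.** Theorem 3.1 gives the rate, up to constants, for all $\alpha$ and $J$ under weak or no penalties. Every additional layer improves it by a power of $n$. The best common regularity is always less than one.
- **The exact price of the penalty.** For $\alpha>1$, Theorem 4.1 gives the exact rate $\epsilon_n$ for penalties up to order $n\epsilon_n^2$. Only the first layer's penalty matters, and it costs less than the removal of one layer.
- **Closeness to the identity does not imply redundancy.** In Theorem 4.3, two layers of unequal regularity attain $n^{-\alpha/(2\alpha+1)}$ while the hidden layer contracts to the identity. With that layer set equal to the identity, the exact rate is $n^{-1/(4\alpha+2)}$.

**Related Literature.** Upper bounds for DGP posteriors on smooth compositional classes are due to Finocchio and Schmidt-Hieber (2023), Bachoc and Lagnoux (2021), and Castillo and Randrianarisoa (2025). Dunlop et al. (2018) give numerical evidence, for a different DGP construction, that depth helps at discontinuities. The lower bounds of Castillo (2008), Giordano et al. (2022), and Agapiou and Wang (2024) concern a single Gaussian prior. They do not limit what a composition can do.

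Several ideas are borrowed. The passage from small prior mass to a posterior lower bound follows Castillo (2008), and the fractional upper bound follows Bhattacharya et al. (2019). Composing rescaled smooth steps, and the argument for shrinkage toward the identity, come from Zhu and Luo (2026). The exponent $\alpha+\cdots+\alpha^J$ appears in the centered sup-norm small ball problem for iterated fractional Brownian motion (Aurzada and Lifshits, 2009). Our use of separated points in the range of the inner process adapts an idea from that paper. The main new ingredients are a sharp bound on how narrow a transition $J$ layers can produce, and multiscale constructions that attain it while keeping both plateaus flat.

**Organization.** Section 2 fixes the model. Section 3 states the exact rate and the prior mass bounds behind it. Section 4 treats stronger penalties, and Section 5 concludes. All proofs are in the supplementary material.

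## 2 Model Definition and Preliminaries

### 2.1 Deep Gaussian Processes

The data $\mathcal D_n$ are i.i.d. pairs with $Y_i=f^*(X_i)+\varepsilon_i$, where $f^*=\operatorname{sign}$ and $\varepsilon_i\sim N(0,\sigma^2)$ is independent of $X_i$, with $\sigma$ known. The law $\mu_X$ of $X_i$ has a density on $\mathcal X=[-1,1]$ that is bounded above and away from zero.

A Matérn process of regularity $\alpha>0$ is the continuous centered stationary Gaussian process on $\mathbb R$ with spectral density proportional to $(\lambda^2+\omega^2)^{-\alpha-1/2}$, for a fixed $\lambda>0$. Its reproducing kernel Hilbert space (RKHS) $\mathcal H$ is the Sobolev space $H^{\alpha+1/2}(\mathbb R)$, with an equivalent norm. Under the prior $\Pi$, the layers $\theta=(f_1,\dots,f_J)$ are independent Matérn processes. They share the regularity $\alpha$, except in Theorem 4.3. Write $F_j=f_j\circ\cdots\circ f_1$ and $F=F_J$.

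Let $\tilde{\mathcal X}$ be a compact set with $\mathcal X$ in its interior. Let $\tilde\mu$ be a probability measure with support $\tilde{\mathcal X}$, whose density is bounded, and bounded away from zero on $\mathcal X$. Fix $p\in[1,\infty]$ and weights $\eta_1\ge\cdots\ge\eta_{J-1}\ge0$, which may depend on $n$. Put $\eta_1=0$ if $J=1$. The augmented $\rho$-fractional posterior of Zhu and Luo is
$$
\tilde\Pi_\rho(d\theta\mid\mathcal D_n)\propto p(\mathcal D_n\mid F)^\rho\,Q(d\theta),\qquad
Q(d\theta)=\exp\Big\{-\sum_{j<J}\eta_j\|f_j-\mathrm{id}\|_{\ell^p(\tilde\mu)}\Big\}\Pi(d\theta).
$$
We leave $Q$ unnormalized, so that $Q\le\Pi$. Zero weights give the ordinary DGP.

### 2.2 Losses and Exact Rates

For $0<\rho<1$, the Rényi divergence between the laws of the sample under $F$ and $f^*$ is
$$
D_\rho(F)=-\frac n{1-\rho}\ln\int e^{-\rho(1-\rho)(F-f^*)^2/(2\sigma^2)}\,d\mu_X .
$$
We also use the truncated error $\operatorname{err}(F)=\|\min\{1,|F-f^*|\}\|_{\ell^2(\mu_X)}$. The inequalities $-\ln z\ge1-z$ and $1-e^{-au^2}\ge(1-e^{-a})\min(1,u^2)$ give
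$$
D_\rho(F)\gtrsim n\operatorname{err}(F)^2. \tag{1}
$$

**Definition 2.1.** The posterior *attains* the rate $\epsilon_n$ if for every $\rho\in(0,1)$ there is an $M$ such that
$$\tilde\Pi_\rho\big(D_\rho(F)>Mn\epsilon_n^2\mid\mathcal D_n\big)\to0$$
in probability. The rate is *exact* if, in addition, for every $\rho\in(0,1]$ there is a $c>0$ such that, in probability,
$$\tilde\Pi_\rho\big(\operatorname{err}(F)\le c\epsilon_n\mid\mathcal D_n\big)\to0 .$$

By (1), an exact rate determines the order of both losses under the fractional posterior. The lower bound also applies to $\|F-f^*\|_{\ell^2(\mu_X)}$, which is at least $\operatorname{err}(F)$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $n$ or on the budget $K$ introduced below.

## 3 Exact Function-level Contraction

### 3.1 General Theory

Define
$$
\gamma=\gamma(\alpha,J)=\begin{cases}\min\Big\{\dfrac12\displaystyle\sum_{j=1}^J\alpha^{-j},\ 2\sum_{j=1}^J\alpha^j\Big\},&\alpha<1,\\[3mm] \dfrac{J-1}2+\dfrac1{2\alpha},&\alpha\ge1.\end{cases}
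$$

**Theorem 3.1 (Exact rate).** *Let $\alpha>0$, $J\ge1$, and*
$$
\epsilon_n=n^{-\frac{\gamma}{2+2\gamma}}\quad(\alpha\ne1),\qquad \epsilon_n=n^{-\frac J{2J+4}}(\ln n)^{-\frac{J-1}{2J+4}}\quad(\alpha=1).
$$
*Suppose that $\eta_1\lesssim n\epsilon_n^2$ if $\alpha<1$, and that $\eta_1\lesssim(n\epsilon_n^2)^{1/2}$ if $\alpha\ge1$. Then $\epsilon_n$ is the exact rate.*

To interpret $\gamma$, allow each layer an event of prior probability $e^{-K}$. The layers have two tasks.

The first is to pull apart the two sides of the jump. A layer can enlarge a gap $a$ to about $\sqrt K\,a^{\min(\alpha,1)}$. The output layer must also level off at $\pm1$, so it needs an incoming gap of $K^{-1/(2\alpha)}$.

The second is to flatten each side. A layer can compress an interval of length $w$ to length $(w/K)^\alpha$. The slower of the two tasks determines the rate.

The next two propositions make this precise. For $\alpha\ge1$ put $\tau=K^{1/(2\alpha)}$ and
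$$
(L,\delta)=\begin{cases}\big(\sqrt{K\ln K},\ 1\big),&\alpha=1,\\ \big(\sqrt K,\ \min\{1,(\sqrt K/\eta_1)^{1/(\alpha+1/p)}\}\big),&\alpha>1,\end{cases}\qquad \Lambda=L\delta^{\alpha-1},
$$
with $\delta=1$ when $\eta_1=0$. Here $L$ is the slope available to a hidden layer, and $\Lambda$ is the slope available to the penalized first layer. The accuracy at budget $K$ is defined by
$$
e(K)^2=K^{-\gamma}\quad(\alpha<1),\qquad e(K)^2=\frac1{\Lambda L^{J-2}\tau}\quad(\alpha\ge1).
$$

**Assumption 3.1 (Moderate penalties).** For a fixed constant $A$, we have $\eta_1\le AK$ if $\alpha\neq1$, and $\eta_1\le A\sqrt K$ if $\alpha=1$.

**Proposition 3.1 (Attainable accuracy).** *Under Assumption 3.1, for all large $K$ there is an event of $\Pi$-probability at least $e^{-CK}$ on which the total penalty is at most $CK$, $|F|\le2$ on $[-2,2]$, and*
$$|F(x)-\operatorname{sign}(x)|\le E(|x|),\qquad 0<|x|\le2 .$$
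*Here $E$ is a deterministic nonincreasing function with $\int_0^2E^2\lesssim e(K)^2$.*

**Proposition 3.2 (Unattainable accuracy).** *Under Assumption 3.1, there is a $c>0$ such that, for all large $K$,*
$$Q\big(\operatorname{err}(F)\le c\,e(K)\big)\le e^{-K/2}.$$

Zhu and Luo control every layer uniformly at accuracy $\epsilon_n^3$, which produces their exponent $\alpha/(2\alpha+3)$. Proposition 3.1 needs fine control only near a few points in each layer.

Proposition 3.2 needs more than a Lipschitz bound, because for $\alpha>1$ the output layer can be much steeper than $\tau$. We show instead that $F$ is close to a polynomial of bounded degree on an interval of length of order $e(K)^2$.

### 3.2 Applications of the General Theory

**Corollary 3.1 (Depth and regularity).** *In the setting of Theorem 3.1:*

1. *If $J\ge\lceil4\alpha^2/3\rceil$, the exact rate is polynomially faster than $n^{-\alpha/(2\alpha+3)}$. The only exception is $(\alpha,J)=(\sqrt3/2,1)$, where the two agree.*
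2. *For $\alpha\ge1$, the rate $n^{-\alpha/(2\alpha+3)}$ is attained if and only if $J\ge4\alpha/3+1-1/\alpha$.*
3. *The exponent $\gamma/(2+2\gamma)$ is strictly increasing in $J$. Its limit is $\alpha/(1+\alpha)$ for $\alpha<1$ and $1/2$ for $\alpha\ge1$.*
4. *At depth $J$, the exponent is maximized uniquely at $\alpha=4^{-1/(J+1)}$. As $J\to\infty$, the maximum is $\frac12-(1+o(1))\frac{\ln4}{3J}$.*

For example, with Matérn-$5/2$ layers the earlier result gives $n^{-5/16}$ at depth nine. Four layers already do better, and the exact rate at depth nine is $n^{-21/52}$.

## 4 Augmentation and Layerwise Parsimony

A smooth layer obtains a large slope by making a large excursion, which the penalty charges for. The next theorem covers penalties from $(n\epsilon_n^2)^{1/2}$ up to $n\epsilon_n^2$, the order beyond which Zhu and Luo obtain shrinkage to the identity.

**Theorem 4.1 (Exact price of the penalty).** *Let $\alpha>1$, $J\ge2$, and $\nu=(\alpha-1)/(\alpha+1/p)$. If $n^{1/(2+2\gamma)}\le\eta_1\lesssim n^{1/(1+\gamma-\nu/2)}$, the exact rate is given by*
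$$n\epsilon_n^2=(n\eta_1^\nu)^{1/(1+\gamma+\nu/2)}.$$

At the top of this range, $\gamma$ is replaced by $\gamma-\nu/2$. Since $\nu<1$, this is a smaller loss than deleting a layer. The weights $\eta_2,\dots,\eta_{J-1}$ do not appear, because the first layer can move the jump outside $\tilde{\mathcal X}$, where later layers are not penalized.

The improved upper bound is also compatible with shrinking the early layers.

**Theorem 4.2 (Parsimony at the improved rate).** *Let $1\le m<J$, and let $\epsilon_n$ be the rate of Theorem 3.1 for depth $J-m$. Suppose that the last $J-m$ layers satisfy the penalty condition of that theorem, and that $n\epsilon_n^2\ll\eta_j\lesssim(n\epsilon_n^2)^{1+\alpha}$ for $j\le m$. Then the posterior attains $\epsilon_n$. Moreover, for $j\le m$, $\rho\in(0,1]$ and large $M$,*
$$\tilde\Pi_\rho\big(\|f_j-\mathrm{id}\|_{\ell^p(\tilde\mu)}>Mn\epsilon_n^2/\eta_j\mid\mathcal D_n\big)\to0\quad\text{in probability}. \tag{2}$$

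A conclusion such as (2) does not mean that the layer can be removed.

**Theorem 4.3 (An indispensable near-identity layer).** *Let $\alpha\ge1$ and $J=2$. Give the hidden layer regularity $1/(4\alpha)$ and the output layer regularity $\alpha$. Put $\epsilon_n=n^{-\alpha/(2\alpha+1)}$.*

1. *If $\eta_1\lesssim(n\epsilon_n^2)^{1+1/(4\alpha)}$, the posterior attains $\epsilon_n$.*
2. *If also $\eta_1\gg n\epsilon_n^2$, then (2) holds for $j=1$. Thus the hidden layer contracts to the identity, uniformly on $\tilde{\mathcal X}$ when $p=\infty$.*
3. *If the hidden layer is replaced by the identity, the exact rate is $n^{-1/(4\alpha+2)}$.*

As $\alpha\to\infty$, the exponents in parts 1 and 3 tend to $1/2$ and $0$. In the construction, the hidden layer adds to the identity a sharp step of vanishing height, and the output layer magnifies it.

## 5 Conclusion

**Depth and regularity.** With a common regularity and weak penalties, coming within $\xi$ of the exponent $1/2$ takes a depth of order $1/\xi$. Raising the regularity above $4^{-1/(J+1)}$ only slows the rate. A rough layer followed by a smooth one reaches any exponent below $1/2$ at depth two.

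**Scope.** The results concern the one-dimensional step function and fixed-scale Matérn layers. For $\rho=1$ we prove no function-level upper bound. The rates attained in Theorem 4.2 and in part 1 of Theorem 4.3 are not claimed to be exact.

## References

- Agapiou, S. and Wang, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli* 30.
- Aronszajn, N. (1950). Theory of reproducing kernels. *Trans. Amer. Math. Soc.* 68.
- Aurzada, F. and Lifshits, M. (2009). On the small deviation problem for some iterated processes. *Electron. J. Probab.* 14.
- Bachoc, F. and Lagnoux, A. (2021). Posterior contraction rates for constrained deep Gaussian processes in density estimation and classification. arXiv:2112.07280.
- Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23.
- Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* 47.
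- Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Stat.* 2.
- Castillo, I. and Randrianarisoa, T. (2025). Deep horseshoe Gaussian processes. arXiv:2403.01737.
- Damianou, A. and Lawrence, N. (2013). Deep Gaussian processes. *AISTATS*.
- Dunlop, M., Girolami, M., Stuart, A. and Teckentrup, A. (2018). How deep are deep Gaussian processes? *J. Mach. Learn. Res.* 19.
- Finocchio, G. and Schmidt-Hieber, J. (2023). Posterior contraction for deep Gaussian process priors. *J. Mach. Learn. Res.* 24.
- Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.
- Giordano, M., Ray, K. and Schmidt-Hieber, J. (2022). On the inability of Gaussian process regression to optimally learn compositional functions. *NeurIPS*.
- Lifshits, M. and Simon, T. (2005). Small deviations for fractional stable processes. *Ann. Inst. H. Poincaré Probab. Statist.* 41.
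- Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.
- Zhu, Y. and Luo, H. (2026). Canonical layer inference for deep Gaussian processes via symmetry-breaking augmentation. arXiv:2610.23842.

# Supplementary Material

## A Preliminaries

### A.1 Gaussian Tools

Let $Z$ be a Matérn process of regularity $\alpha$. We use three standard inequalities for paths restricted to a compact interval (Giné and Nickl, 2016, Chapter 2).

- **(G1) Cameron–Martin.** If $B$ is symmetric and $h\in\mathcal H$, then $\mathbb P(Z-h\in B)\ge e^{-\|h\|_{\mathcal H}^2/2}\,\mathbb P(Z\in B)$.
- **(G2) Anderson.** Let $W$ be a continuous centered Gaussian process with $\operatorname{Cov}W-\operatorname{Cov}Z$ positive semidefinite. Then $\mathbb P(Z\in B)\ge\mathbb P(W\in B)$ for closed symmetric convex $B$. Hence $\mathbb Eq(Z)\le\mathbb Eq(W)$ for every continuous seminorm $q$.
- **(G3) Concentration.** For such $q$ and $K\ge1$, $\mathbb P\big(q(Z)>C\sqrt K\,\mathbb Eq(Z)\big)\le e^{-K}$.

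Sufficiently smooth, compactly supported orthonormal wavelets characterize $H^s(\mathbb R)$. The squared norm is equivalent to the sum of squared coefficients, with weight $2^{2ls}$ at level $l$ (Meyer, 1992). Equivalent RKHS norms give covariances that dominate each other up to constants (Aronszajn, 1950). Therefore (G2) applies to a series
$$W=\sum_{l\ge0}\sum_k2^{-l\alpha}\xi_{lk}u_{lk},\qquad \xi_{lk}\ \text{i.i.d. }N(0,1).$$
Here $\|u_{lk}^{(i)}\|_\infty\lesssim2^{li}$ for $0\le i\le\lfloor\alpha\rfloor+1$, and an interval of length $\ell$ meets at most $C(1+\ell2^l)$ supports at level $l$.

Fix three $C^\infty$ functions:

- $\chi$ is supported in $[-2,2]$ and equals one on $[-1,1]$.
- $\phi$ is odd and nondecreasing, equals one on $[1,\infty)$, and satisfies $\phi(x)\ge x$ on $[0,1]$.
- $\psi$ is odd, supported in $[-1,1]$, nonnegative on $[0,1]$, and satisfies $\psi(x)=x$ on $[0,1/2]$.

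For $g\in\mathcal H$ and $0<\ell\le3\le R$,
$$
\|g(\cdot/\ell)\|_{\mathcal H}\lesssim\ell^{-\alpha}\|g\|_{\mathcal H},\qquad \|\chi(\cdot/R)\|_{\mathcal H}\lesssim\sqrt R,\qquad\|\chi(\cdot/R)\phi(\cdot/\ell)\|_{\mathcal H}\lesssim\ell^{-\alpha}+\sqrt R. \tag{3}
$$
The first bound is Fourier scaling. The second holds for any function with uniformly bounded derivatives and support of length $O(R)$. For the third, telescope $\phi(\cdot/\ell)$ over the scales $\ell,2\ell,4\ell,\dots$, up to a scale in $(3/2,3]$. Apply the first bound to the differences, which are dilations of $\phi-\phi(\cdot/2)$, and the second argument to the remainder.

### A.2 Small Ball Probability and Local Behavior

The first lemma uses the usual coefficientwise argument, as in Lifshits and Simon (2005).

**Lemma A.1.** *For finitely many compact intervals $I_i$ and tolerances $t_i\in(0,1]$,*
$$-\ln\mathbb P\Big(\sup_{I_i}|Z|\le t_i\text{ for all }i\Big)\lesssim\sum_i\Big\{|I_i|\,t_i^{-1/\alpha}+\ln^2(e/t_i)\Big\}.$$

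*Proof.* By (G2) it suffices to treat $W$. Consider one interval $I$ with tolerance $t$. Let $l_0\ge0$ be the least integer with $2^{-l_0\alpha}\le t$. For every wavelet meeting $I$, require
$$|\xi_{lk}|\le c\,2^{\alpha(l-l_0)-\alpha|l-l_0|/2}.$$
For small $c$, summing over levels gives $\sup_I|W|\le t$.

The negative log-probability of one constraint is $O(1+l_0-l)$ for $l\le l_0$, and $O(\exp\{-c'2^{\alpha(l-l_0)}\})$ for $l>l_0$. Multiplying by $C(1+|I|2^l)$ and summing gives $O(|I|2^{l_0}+(1+l_0)^2)$. With several intervals, only the strongest constraint on each coefficient counts, so the costs at most add. ∎

**Lemma A.2.** *Let $I=[y-\ell,y+\ell]$ with $\ell\le1$, and let $K\ge1$. With probability at least $1-2e^{-K}$, there is a polynomial $P$ of degree at most $\lfloor\alpha\rfloor$ such that*
$$
\sup_I|Z-P|\le C\sqrt K\,\ell^\alpha,\qquad \sup_I|Z-Z(y)|\le C\sqrt K\times\begin{cases}\ell^{\min(\alpha,1)},&\alpha\ne1,\\ \ell\sqrt{\ln(e/\ell)},&\alpha=1.\end{cases}
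$$

*Proof.* The distance to the polynomials and the oscillation are seminorms. By (G2) and (G3), it suffices to bound their expectations for $W$.

Choose $l_0$ with $2^{-l_0}\asymp\ell$. The levels $l>l_0$ have expected supremum on $I$ at most
$$C\sum_{l>l_0}2^{-l\alpha}\sqrt{1+l-l_0}\lesssim\ell^\alpha .$$
Each level $l\le l_0$ contributes $O(1)$ wavelets. Replacing their sum by its Taylor polynomial at $y$ has expected error at most
$$C\sum_{l\le l_0}2^{-l\alpha}(2^l\ell)^{\lfloor\alpha\rfloor+1}\lesssim\ell^\alpha .$$
This proves the first bound, and also the second when $\alpha<1$.

If $\alpha>1$, the low levels have expected Lipschitz constant on $I$ at most $C\sum_l2^{-l(\alpha-1)}\lesssim1$. If $\alpha=1$, the slope of the Taylor polynomial is centered Gaussian with variance $O(1+l_0)$. These give the remaining cases. ∎

The next lemma rests on local nondeterminism (Berman, 1973).

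**Lemma A.3.** *There is a $c_1\in(0,1]$ with the following property. Let $y_1,\dots,y_{2m}$ have mutual distances at least $s\in(0,1]$. Let $B_i\subset\mathbb R$ be determined by $Z(y_1),\dots,Z(y_{i-1})$ and have Lebesgue measure at most $c_1s^\alpha$. Then*
$$\mathbb P\big(Z(y_i)\in B_i\text{ for at least }m\text{ indices}\big)\le e^{-m}.$$

*Proof.* The function $h=\chi(2(\cdot-y_i)/s)$ equals one at $y_i$ and vanishes at the other points. By the reproducing property, for any coefficients $\beta_k$,
$$1=h(y_i)-\sum_{k<i}\beta_kh(y_k)\le\|h\|_{\mathcal H}\operatorname{Var}\Big(Z(y_i)-\sum_{k<i}\beta_kZ(y_k)\Big)^{1/2}.$$
By (3), the conditional standard deviation of $Z(y_i)$ given the earlier values is at least $cs^\alpha$. For small $c_1$, its conditional probability of falling in $B_i$ is therefore at most $1/(4e)$. A union bound over at most $4^m$ sets of $m$ indices finishes the proof. ∎

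### A.3 Fractional Posterior Contraction

**Lemma A.4.** *Let $K_n\to\infty$. Suppose there are sets $A_n$ with $Q(A_n)\ge e^{-CK_n}$ on which $\sup_{\mathcal X}|F|\le C$ and $n\|F-f^*\|^2_{\ell^2(\mu_X)}\le CK_n$. Then the posterior attains $\sqrt{K_n/n}$. Moreover, for each $\rho\in(0,1]$ there is an $M$ such that $Q(B_n)\le e^{-MK_n}$ implies $\tilde\Pi_\rho(B_n\mid\mathcal D_n)\to0$ in probability.*

*Proof.* Let $r_n(\theta)$ be the likelihood ratio of $F$ to $f^*$, and let $\bar Q$ be $Q$ restricted to $A_n$ and normalized. The variable $\int\ln r_n\,d\bar Q$ is a sum of $n$ i.i.d. terms. Each has mean and second moment $O(K_n/n)$, because $F-f^*$ is bounded on $A_n$. By Jensen's and Chebyshev's inequalities,
$$\int r_n^\rho\,dQ\ge Q(A_n)\exp\Big(\rho\int\ln r_n\,d\bar Q\Big)\ge e^{-C'K_n}$$
with probability tending to one.

Also, $\mathbb Er_n^\rho=e^{-(1-\rho)D_\rho(F)}$ for $\rho<1$, and $\mathbb Er_n=1$. Thus the expected posterior numerator is at most $e^{-(1-\rho)MK_n}$ for the set $\{D_\rho>MK_n\}$, and at most $Q(B_n)$ for $B_n$. Markov's inequality gives both claims for large $M$. ∎

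## B Proof of Proposition 3.1

Fix $R_0\ge3$ with $\tilde{\mathcal X}\subset[-R_0,R_0]$. Throughout, $K$ is large.

### B.1 A Layer That Separates and Flattens

The following lemma preserves a gap $b$ even when $b$ is much smaller than the fluctuations of the layer over its input set.

**Lemma B.1.** *Fix $D>0$ and $\kappa\in\{0,1\}$. Let $a\in[K^{-D},1]$, $w\in[K^{-D},2]$, and $0\le b\le\min\{1,\sqrt Ka^\alpha\}$. With probability at least $e^{-CK}$, the function $g=Z-\kappa\,\mathrm{id}$ satisfies*
$$
\sup_{[-R_0,R_0]}|g|\le b+CK^{-\alpha},\qquad b\le\pm g(\pm x)\le b+2(w/K)^\alpha\quad\text{for }x\in[a,a+w].
$$

*Proof.* Put $u=(w/K)^\alpha$. Consider the $O(\ln K)$ scales $\ell_i=2^ia\le3$, $i\ge0$. Let $t_i=\min(u,\ell_i^\alpha)$ and $t_{-1}=0$. Define
$$S(x)=\sum_i(t_i-t_{i-1})\phi(x/\ell_i),\qquad h(x)=\chi(x/R_0)\{\kappa x+b\phi(x/a)+S(x)\}.$$
By (3),
$$\|h\|_{\mathcal H}\lesssim1+ba^{-\alpha}+\sum_it_i\ell_i^{-\alpha}\lesssim\sqrt K .$$

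Require $|Z-h|$ to be at most

- $K^{-\alpha}$ on $[-R_0,R_0]$;
- $u$ on $\pm[a,a+w]$;
- $\min(1,\ell_i^\alpha)$ on each $\pm[\ell_i,2\ell_i]$.

By Lemma A.1 and (G1), this event has probability at least $\exp\{-C(K+\ln^3K)\}$.

Since $|S|\le u$, the first claim follows. Each $x\in[a,a+w]$ lies in some $[\ell_i,2\ell_i]$. There $t_i\le S(x)\le u$ and $|(Z-h)(\pm x)|\le t_i\le u$. As $S$ and $\phi$ are odd, the second claim follows. ∎

### B.2 The Case $\alpha<1$ or $J=1$

Define
$$a_J=1,\quad a_{j-1}=(a_j/\sqrt K)^{1/\alpha},\qquad w_0=2,\quad w_j=2(w_{j-1}/K)^\alpha. \tag{4}$$
Then $a_0=K^{-\frac12\sum_{j=1}^J\alpha^{-j}}$ and $w_J\asymp K^{-\sum_{j=1}^J\alpha^j}$.

Apply Lemma B.1 independently to each layer $j$, with $(\kappa,a,w,b)=(0,a_{j-1},w_{j-1},a_j)$. Layer $j$ then maps $\pm[a_{j-1},a_{j-1}+w_{j-1}]$ into $\pm[a_j,a_j+w_j]$. It also maps $[-R_0,R_0]$ into $[-2,2]$, so the total penalty is $O(\eta_1)=O(K)$.

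Take $E=3$ on $(0,a_0)$ and $E=w_J$ on $[a_0,2]$. Then $\int_0^2E^2\lesssim a_0+w_J^2\asymp e(K)^2$.

### B.3 The Case $\alpha\ge1$ and $J\ge2$

Assumption 3.1 and the definitions give, for every $\alpha\ge1$,
$$\delta\gtrsim1/\tau,\qquad\tau\lesssim\Lambda\le L,\qquad\tau\le\sqrt K\le L,\qquad\Lambda^\alpha\gtrsim L. \tag{5}$$

**Step 1: a steep bump.** We need an odd function $\Psi$, supported in $[-1,1]$ and nonnegative on $[0,1]$, with
$$\|\Psi\|_{\mathcal H}^2\lesssim K,\qquad\|\Psi\|_\infty\lesssim K/L,\qquad\Psi(v)\ge\min(Lv,1)\ \text{ on }[0,1/2]. \tag{6}$$
For $\alpha>1$, take $\Psi=\sqrt K\psi$. For $\alpha=1$, take
$$\Psi(v)=C\,\frac KL\sum_{l=0}^{m}2^{-l}\psi(2^lv),\qquad m=\lceil\log_2K\rceil .$$
The sum is bounded. Since $|\hat\psi(\omega)|\lesssim\min(1,\omega^{-4})$, its Fourier transform is $O(\min\{1,\omega^{-2},4^m\omega^{-4}\})$. Its squared $H^{3/2}$ norm is therefore $O(m)$, and $(K/L)^2m\lesssim K$.

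If $v\le K^{-1/4}$, at least $c\ln K$ summands equal $v$, so $\Psi(v)\ge Lv$ for large $C$. If $K^{-1/4}\le v\le1/2$, the term $l=0$ gives $\Psi(v)\ge1$. This proves (6).

**Step 2: the event.** Put $y_0=R_0+1$, and choose $R\asymp K/L$ with $R\ge\|\Psi\|_\infty+2R_0+5$. For $|v|\le R$, write
$$
\begin{aligned}
f_1(v)&=y_0+\delta^\alpha\Psi(v/\delta)+4\phi(v/\delta)+\zeta_1(v),\\
f_j(y_0+v)&=y_0+\Psi(v)+4\phi(v)+\zeta_j(v),\qquad1<j<J,\\
f_J(y_0+v)&=\phi(\tau v)+\zeta_J(v).
\end{aligned}
$$
After multiplication by $\chi(v/R)$, each deterministic part has squared RKHS norm $O(K)$, by (3), (5) and (6). Require, for every $j$ and $|v|\le R$,
$$|\zeta_j(v)|\le L^{-1}\min\Big\{1,\ \max\big(\operatorname{dist}(v,\{-4,0,4\}),\,L^{-J}\big)\Big\}. \tag{7}$$

To ensure (7), impose the tolerance $1/L$ on $[-R,R]$. Also impose the tolerance $2^{-i-1}/L$ on the intervals of radius $2^{-i}$ around $-4$, $0$ and $4$, for $0\le i\le\lceil J\log_2L\rceil$. As $\alpha\ge1$, Lemma A.1 bounds the cost by
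$$C\big(RL^{1/\alpha}+L\ln K+\ln^3K\big)\lesssim K .$$
By stationarity, (G1) and independence, the event (7) has probability at least $e^{-CK}$.

**Step 3: the penalty.** For $1<j<J$, the set $\tilde{\mathcal X}$ corresponds to values $v\in[-R,-1]$. There $f_j=y_0-4+\zeta_j$ is bounded, so the penalty is $O(\eta_j)=O(K)$.

For the first layer, the bounded density of $\tilde\mu$ gives
$$\eta_1\|f_1-\mathrm{id}\|_{\ell^p(\tilde\mu)}\lesssim\eta_1\big(1+\delta^{\alpha+1/p}K/L\big)\lesssim K .$$
The last step uses the definition of $\delta$ when $\alpha>1$, and $\eta_1\le A\sqrt K$ when $\alpha=1$.

**Step 4: the error.** Put $G_j=F_j-y_0$ for $1\le j<J$. The choice of $R$ gives $|G_j|\le R$ on $[-2,2]$, and hence $|F|\le2$ there. The construction is symmetric, so we consider $x>0$.

For $v\ge L^{-J}$, (7) gives $|\zeta_j(v)|\le\min(v,1)/L$. Therefore, for $L^{-J}\le v\le R$ and $1<j<J$,
$$f_1(v)-y_0\ge\min(\Lambda v,1),\qquad f_j(y_0+v)-y_0\ge\min(Lv,1).$$
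Indeed, when the argument of $\Psi$ is at most $1/2$, the bump supplies the bound and the term $4\phi$ absorbs the noise. Otherwise $4\phi\ge2$, and the bump is nonnegative.

Put $x_m=\Lambda^{-1}L^{-(m-1)}$ for $1\le m<J$. Then $e(K)^2=x_{J-1}/\tau\ge L^{-J}$. Induction gives
$$G_m(x)\ge\min(x/x_m,1),\qquad L^{-J}\le x\le2 .$$

If $x\ge e(K)^2$, then $G_{J-1}(x)\ge1/\tau$, and so $|F(x)-1|\le1/L$.

If $x\ge x_m$, then $G_m(x)\ge1$, and all later layers are evaluated where their deterministic parts are constant. By (7), $|G_{m+i}(x)-4|\le L^{-i}$ for $1\le i<J-m$. One more application gives $|F(x)-1|\le L^{-(J-m)}$.

Let $E(x)$ be the smallest of these bounds that applies, with $E=3$ below $e(K)^2$. This function is nonincreasing. Since $x_{m-1}=x_{J-1}L^{J-m}$,
$$
\int_0^2E^2\lesssim e(K)^2+\frac{x_{J-1}}{L^2}+\sum_{m=2}^{J-1}\frac{x_{m-1}}{L^{2(J-m)}}+\frac1{L^{2(J-1)}}
\lesssim e(K)^2+\frac{x_{J-1}}L+L^{-J}\lesssim e(K)^2 .
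$$
This completes the proof. ∎

## C Proof of Proposition 3.2

### C.1 The Width of the Transition

For each fixed $k$,
$$\inf_{\deg S\le k}\big\|\min\{1,|S-\operatorname{sign}|\}\big\|_{L^2[-1,1]}>0, \tag{8}$$
where the infimum is over polynomials. Otherwise some sequence of polynomials of degree at most $k$ would converge to $\operatorname{sign}$ almost everywhere. Convergence at $k+1$ points forces a polynomial limit, which is impossible.

By (8), rescaling and the triangle inequality, there is a $c_k>0$ with the following property for $r\le1$:
$$\sup_{[-r,r]}|F-S|\le c_k\ \text{ for some }S\text{ of degree at most }k\quad\Longrightarrow\quad\operatorname{err}(F)^2\gtrsim r. \tag{9}$$

We apply Lemma A.2 to $f_{j+1}$ on an interval $I_j$ of deterministic radius $\ell_j$, centered at $F_j(0)$, where $F_0=\mathrm{id}$. This is legitimate because $F_j(0)$ is independent of $f_{j+1}$ under $\Pi$. Exceptional events have no larger mass under $Q$. Below, $C_0$ is a large constant and $c_0$ is a small constant chosen last. Implicit constants do not depend on $c_0$.

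**The case $\alpha<1$.** With $a_j$ as in (4), put $\ell_0=r=c_0a_0$ and $\ell_j=C_0\sqrt K\ell_{j-1}^\alpha$. Then $\ell_j\lesssim c_0^{\alpha^j}a_j$, so all radii are at most one for small $c_0$.

Outside an event of probability $2Je^{-K}$, Lemma A.2 gives $f_j(I_{j-1})\subset I_j$ for every $j$. Hence $F$ is within $Cc_0^{\alpha^J}$ of a constant on $[-r,r]$. For small $c_0$, (9) yields
$$\operatorname{err}(F)^2\gtrsim c_0K^{-\frac12\sum_{j=1}^J\alpha^{-j}}. \tag{10}$$

**The case $\alpha\ge1$.** Put
$$\ell_0=r=c_0e(K)^2,\qquad\ell_1=C_0\Lambda r,\qquad\ell_j=C_0L\ell_{j-1}\quad(j\ge2).$$
The radii increase, and $\ell_{J-1}=C_0^{J-1}c_0/\tau\le1$. For large $K$, (5) also gives $K^{-J-1}\le r\le\delta$.

We first show that, outside a set of $Q$-mass $O(e^{-K}\ln K)$,
$$f_1(I_0)\subset I_1. \tag{11}$$
If $\delta=1$, then $\Lambda=L$ and this is Lemma A.2.

Suppose $\delta<1$, so that $\alpha>1$. The set $\{\eta_1\|f_1-\mathrm{id}\|_{\ell^p(\tilde\mu)}>K\}$ has $Q$-mass at most $e^{-K}$. Outside it,
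$$\|f_1-\mathrm{id}\|_{L^p[-\delta,\delta]}\lesssim K/\eta_1=\sqrt K\,\delta^{\alpha+1/p}.$$
Apply Lemma A.2 on the $O(\ln K)$ intervals $T_i=[-2^{-i}\delta,2^{-i}\delta]$, $i\ge0$, that contain $I_0$. Let $P_i$ be the resulting polynomials.

All norms on polynomials of bounded degree are equivalent. After rescaling, this gives $\sup_{T_0}|P_0-\mathrm{id}|\lesssim\sqrt K\delta^\alpha$, and
$$\sup_{T_0}|P_0'|\lesssim\Lambda,\qquad\sup_{T_{i+1}}|P_{i+1}'-P_i'|\lesssim\sqrt K(2^{-i}\delta)^{\alpha-1}=\Lambda2^{-i(\alpha-1)}.$$
The series converges, so the last polynomial has slope $O(\Lambda)$ on $I_0$. The oscillation of $f_1$ on $I_0$ is thus $O(\Lambda r+\sqrt Kr^\alpha)=O(\Lambda r)$. This proves (11) for large $C_0$.

Now discard a further event of probability at most $2Je^{-K}$, so that Lemma A.2 holds for every $f_j$ on $I_{j-1}$. Then $F_j(I_0)\subset I_j$ for all $j$. We claim that there are polynomials $S_j$ of degree at most $\lfloor\alpha\rfloor^j$ with
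$$\sup_{I_0}|F_j-S_j|\lesssim\sqrt K\,\ell_{j-1}^\alpha,\qquad1\le j\le J. \tag{12}$$

The case $j=1$ is Lemma A.2. Suppose (12) holds for some $j<J$. Its right side is $O(\ell_j)$: use $r\le\delta$ if $j=1$, and $\ell_{j-1}\le1$ otherwise. Thus $S_j(I_0)$ lies in a fixed dilation of $I_j$ about its center.

Let $P$ approximate $f_{j+1}$ on $I_j$ as in Lemma A.2. Then $\sup_{I_j}|P-F_{j+1}(0)|\lesssim L\ell_j$. By equivalence of norms, $|P'|\lesssim L$ on the dilated interval. With $S_{j+1}=P\circ S_j$, we get on $I_0$
$$|F_{j+1}-S_{j+1}|\le|(f_{j+1}-P)\circ F_j|+|P\circ F_j-P\circ S_j|\lesssim\sqrt K\ell_j^\alpha+L\sqrt K\ell_{j-1}^\alpha .$$
By (5), $(\ell_j/\ell_{j-1})^\alpha\gtrsim L$. The second term is therefore bounded by a multiple of the first, which proves (12).

At $j=J$, the error in (12) is $O(\sqrt K(c_0/\tau)^\alpha)=O(c_0^\alpha)$. For small $c_0$, (9) gives $\operatorname{err}(F)^2\gtrsim c_0e(K)^2$. The total exceptional mass is at most $e^{-K/2}$ for large $K$. This proves the proposition for $\alpha\ge1$.

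### C.2 The Flatness of the Plateaus

Let $\alpha<1$. Put $m=\lceil K\rceil$, $N=2^Jm$, and
$$s_0=\frac1N,\qquad s_j=\frac{c_1s_{j-1}^\alpha}{2N},\qquad t=\frac{c_1s_{J-1}^\alpha}2\asymp K^{-\sum_{j=1}^J\alpha^j}.$$
Let $U$ be uniform on $(0,1)$ and independent of the layers. Set $z_i=(i-U)/N$ for $1\le i\le N$, and condition on $U$.

Suppose that layer $j<J$ receives $2^{J-j+1}m$ points at mutual distances at least $s_{j-1}$. This holds for $j=1$. Conditionally on the earlier layers, apply Lemma A.3 with $B_i$ the $s_j$-neighborhood of the images of the preceding points. This set has measure at most $2Ns_j=c_1s_{j-1}^\alpha$.

With probability at least $1-e^{-K}$, more than half of the images avoid their sets $B_i$. These images have mutual distances at least $s_j$. Keep the first $2^{J-j}m$ of them for the next layer.

The last layer receives $2m$ points. Apply Lemma A.3 with $B_i=[1-t,1+t]$. We conclude that, with probability at least $1-Je^{-K}$,
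$$\#\{i:|F(z_i)-1|>t\}>m. \tag{13}$$

On the other hand, fix any $F$ with $\operatorname{err}(F)\le ct$. The expectation over $U$ of the count in (13) is
$$N\cdot\operatorname{Leb}\{x\in(0,1):|F(x)-1|>t\}\le CNc^2\le m/2$$
for small $c$. For such $F$, (13) fails with probability at least $1/2$ over $U$. By Fubini's theorem,
$$\Pi(\operatorname{err}(F)\le ct)\le2Je^{-K}.$$
Together with (10) and $Q\le\Pi$, this proves the proposition for $\alpha<1$. ∎

## D Proofs of the Theorems and the Corollary

**Proof of Theorems 3.1 and 4.1.** Put $K_n=n\epsilon_n^2$, which tends to infinity. We check that Assumption 3.1 holds at $K=K_n$ and that $e(K_n)\asymp\epsilon_n$.

In Theorem 3.1, the assumption is immediate, and $\delta\asymp1$ when $\alpha\ge1$. Thus $e(K_n)^2\asymp K_n^{-\gamma}$ for $\alpha\ne1$, and $e(K_n)^2=K_n^{-J/2}(\ln K_n)^{-(J-1)/2}$ for $\alpha=1$. Both are of order $K_n/n$.

In Theorem 4.1, the range of $\eta_1$ gives $\sqrt{K_n}\le\eta_1\lesssim K_n$. Hence
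$$e(K_n)^2=K_n^{-\gamma}\big(\eta_1/\sqrt{K_n}\big)^\nu=K_n/n .$$

In both cases, the event of Proposition 3.1 has $Q$-mass at least $e^{-2CK_n}$. Lemma A.4 therefore applies and gives the upper bound.

Let $M\ge1$ be the constant in the second part of that lemma. Proposition 3.2 with $K=2MK_n$ gives
$$Q\big(\operatorname{err}(F)\le c\,e(2MK_n)\big)\le e^{-MK_n}.$$
Since $M$ is fixed, $e(2MK_n)\asymp\epsilon_n$. Lemma A.4 now gives the lower bound. ∎

**Proof of Corollary 3.1.** The exponent $\gamma/(2+2\gamma)$ increases with $\gamma$, and equals $\alpha/(2\alpha+3)$ at $\gamma=2\alpha/3$. Parts 2 and 3 follow from the formula for $\gamma$.

For part 1, let $J\ge4\alpha^2/3$. If $\alpha>1$, then
$$\gamma-\frac{2\alpha}3\ge(\alpha-1)\Big(\frac{2\alpha}3-\frac1{2\alpha}\Big)>0 .$$
If $\alpha=1$, then $J\ge2$ and $\gamma\ge1$. If $\alpha<1$, the second term in the minimum is at least $2\alpha$. The first exceeds one when $J\ge2$. When $J=1$ it equals $1/(2\alpha)\ge2\alpha/3$, with equality only at $\alpha=\sqrt3/2$.

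For part 4, the first term in the minimum decreases in $\alpha$ and the second increases. Their ratio is $1/(4\alpha^{J+1})$, so they meet at $\alpha_J=4^{-1/(J+1)}$. The common value exceeds $J/2$, which bounds $\gamma$ for $\alpha\ge1$. It equals $(4\alpha_J-1)/(2-2\alpha_J)\sim3J/(2\ln4)$, and the stated expansion follows. ∎

**Proof of Theorem 4.2.** Put $K=n\epsilon_n^2$. Apply Proposition 3.1 to the last $J-m$ layers, with the corresponding $e(K)$ and $E$. Apply Lemma B.1 to each of the first $m$ layers, with $(\kappa,a,w,b)=(1,e(K)^2,2,0)$.

These $m$ layers are within $CK^{-\alpha}$ of the identity on $[-R_0,R_0]$. Their penalties are therefore $O(K)$, and $|F_m|\le2$ on $\mathcal X$. The lemma also gives $\pm F_m(\pm x)\ge x$ for $e(K)^2\le x\le1$.

As $E$ is nonincreasing, $|F(x)-f^*(x)|\le E(|x|)$ for $e(K)^2\le|x|\le1$. Elsewhere on $\mathcal X$ the error is at most three. Thus $\|F-f^*\|^2_{\ell^2(\mu_X)}\lesssim\epsilon_n^2$ on a set of $Q$-mass at least $e^{-CK}$, and Lemma A.4 gives the rate.

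Finally, $Q(\eta_j\|f_j-\mathrm{id}\|_{\ell^p(\tilde\mu)}>MK)\le e^{-MK}$, so the same lemma gives (2). ∎

**Proof of Theorem 4.3.** Put $K=n^{1/(2\alpha+1)}$, $a_0=K^{-2\alpha}$ and $a_1=K^{-1/(2\alpha)}$.

Apply Lemma B.1 to the hidden layer, whose regularity is $1/(4\alpha)$, with $(\kappa,a,w,b)=(1,a_0,1,a_1)$. This is allowed because $\sqrt Ka_0^{1/(4\alpha)}=1$. We obtain
$$\sup_{[-R_0,R_0]}|f_1-\mathrm{id}|\lesssim K^{-1/(4\alpha)},\qquad a_1\le\pm f_1(\pm x)\le2\quad(a_0\le x\le1).$$
In particular, the penalty is $O(K)$.

Apply the lemma to the output layer with $(\kappa,a,w,b)=(0,a_1,2,1)$, which is allowed because $\sqrt Ka_1^\alpha=1$. Then $|F|\le2$ on $\mathcal X$, and $|F-f^*|\lesssim K^{-\alpha}$ for $a_0\le|x|\le1$. Hence
$$\|F-f^*\|^2_{\ell^2(\mu_X)}\lesssim K^{-2\alpha}=K/n$$
on a set of $Q$-mass at least $e^{-CK}$.

Lemma A.4 gives part 1, and gives part 2 as in the preceding proof. Part 3 is Theorem 3.1 with $J=1$, where $\gamma=1/(2\alpha)$. ∎
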